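# A Short Proof of Diffusion-Scale Optimality for the Thinning and Trigger Policy in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Reiman and Wang (2008) that their thinning and trigger policy, which re-solves the fluid linear program once, earns within $o(\sqrt k)$ of the hindsight optimum in expectation on a problem of size $k$. We work under their assumptions on the arrivals and allow any optimal fluid solution, degenerate or not. The constant in the trigger function may be any number at least as large as the one used in their proof. Our argument deletes the constraints that are slack at the fluid solution and takes a basic optimal solution of what remains. It needs no sensitivity theorem for linear programs and no diffusion limit for the thinned arrivals. We also show that the theorem can fail for the smaller constant given in the original description of the policy.

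*Key words:* revenue management; asymptotic optimality; admission control; reoptimization; basic solution

*MSC2000 subject classification:* Primary: 90B15, 90B05; secondary: 90C05, 60F17

## 1. Introduction

In this paper, we revisit the main theorem of Reiman and Wang [9]. A provider holds fixed stocks of several resources and sells them over a finite horizon. Each customer offers a price for a bundle of resources and must be accepted or refused on arrival. A policy is compared with the *hindsight optimum*, the expected revenue of a provider who knows the total demand in advance.

The thinning and trigger ($T^2$) policy of [9] admits customers at random, in proportions given by a fluid linear program (LP). It re-solves the LP once, when the accumulated deviations become comparable to the demand still to come. Let capacities and arrival rates be multiplied by $k$, and suppose that the centered arrivals, divided by $\sqrt k$, converge to a Brownian motion uniformly in mean. Theorem 4.5 of [9] states that the policy then falls short of the hindsight optimum by $o(\sqrt k)$.

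Our proof rests on one observation. Deleting the constraints that are slack at the fluid solution can only raise the hindsight revenue. In coordinates centered at the fluid solution, every right-hand side that remains is either zero or a demand deviation. A basic optimal solution is therefore an inverse matrix times a vector of deviations, and its size is bounded by the trigger function. The thresholds of the policy then say that this solution fits between the customers already accepted and those still expected. This gives a bound on the loss along every sample path, and the theorem follows by taking expectations.

One point in the statement needs correction. The trigger function contains a constant $\alpha$, for which [9] gives two definitions and treats them as equal. They differ in general. We prove the theorem for the constant used in the proof in [9], and for every larger one. For the other definition the theorem is false, as we show by an example.

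Section 2 gives the model and discusses earlier work, and §3 states the assumption on arrivals. Section 4 describes the policy and contains the whole proof. The example is in §5.

## 2. Model formulation and previous work

### 2.1. Notation, model, and the hindsight optimum

There are $J$ customer classes and $L$ resources. A class $j$ customer pays $r_j\ge0$ and uses $a_{lj}\ge0$ units of resource $l$. Write $A=(a_{lj})$, and for $b\in\mathbb R_+^L$ and $d\in\mathbb R_+^J$ let

$$V(b,d)=\max\{r\cdot x \mid Ax\le b,\ 0\le x\le d\}. \tag{1}$$

Fix positive vectors $C$ and $\lambda$. In the $k$th problem the capacity vector is $kC$ and the horizon is $[0,1]$. The right-continuous process $\Lambda^k(t)$ counts the arrivals of each class up to time $t$, with $\Lambda^k(0)=0$. Simultaneous arrivals are allowed. The hindsight revenue is

$$\bar R^k=V(kC,\Lambda^k(1)).$$

The *fluid LP* is (1) with $(b,d)=(C,\lambda)$. Let $X$ be any optimal solution of it, and put

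$$\mathcal J_\lambda=\{j: X_j=\lambda_j\},\qquad \mathcal J_0=\{j: X_j=0\},\qquad \mathcal L=\{l:(AX)_l=C_l\}.$$

We write $\|\cdot\|$ for the $\ell_1$ norm. The letter $K$ denotes a finite constant that depends only on $A,r,C,\lambda,X$ and may change from line to line.

### 2.2. Previous work

**2.2.1. The original proof.** The policy is due to Reiman and Wang [9]. So is the guiding idea, that a nearly optimal allocation is still within reach at the trigger time. Their proof has four parts:

1. It locates a hindsight optimum near $kX$ by modifying the proof of an LP sensitivity theorem (Schrijver [10, Theorem 10.5]).
2. It repairs that optimum, case by case, so that it can be reached from the trigger time.
3. It derives a diffusion limit for the thinned arrivals, with a second Skorohod representation and moment estimates at random times.
4. It applies a fluid-scale estimate to the final period.

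Here the first two parts are replaced by the choice of one basic solution and a check of its coordinates. The third is replaced by variance bounds for coin tosses. The fourth becomes a short lemma on blocked customers, whose idea is present in the proof of [9, Theorem 4.1].

**2.2.2. Later re-solving policies.** For Poisson arrivals, bounded loss was obtained by Jasin and Kumar [3] under nondegeneracy, and by Bumpensanti and Wang [1] without it. Proposition 1 of [1] treats one re-solve at a deterministic time. Its proof is built on the trigger function of [9] and on the same reachability idea. Vera and Banerjee [11] obtain bounded loss under tail conditions on the arrivals, and Li, Wang, and Zhang [5] reduce the number of LPs solved. The analysis in [11], like the recent one of Li and Zhang [6], uses the Lipschitz theorem for LP solutions of Mangasarian and Shiau [8]. All these results concern other policies. We know of no second proof of the theorem for $T^2$.

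**2.2.3. Local linear programs.** Keeping only the active constraints is a standard device in perturbation analysis. Liu, Bunea, and Niles-Weed [7, Theorem 3] use such an auxiliary LP to describe limit laws for random LPs, first obtained by Klatt, Munk, and Zemel [4]. Wang and Wang [12] relax slack inventories to bound the optimal revenue in a pricing problem. Our contribution is to use a basic solution of the local LP as the benchmark for the trigger. We never need to show that it solves the hindsight LP, or even that it is feasible there.

## 3. The asymptotic framework

Center the arrivals by setting $N^k(t)=\Lambda^k(t)-kt\lambda$.

**Assumption 3.1.** *On the same probability space as the arrivals there is a continuous process $\beta$ such that $\beta^*=\sup_{0\le t\le1}\|\beta(t)\|$ is integrable and*

$$E[e_k]\to0,\qquad\text{where}\quad e_k=\sup_{0\le t\le1}\big\|k^{-1/2}N^k(t)-\beta(t)\big\|. \tag{2}$$

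Assumptions 3.1 and 3.2 of [9] are the case in which $\beta$ is a driftless Brownian motion. The expected loss depends only on the law of $\Lambda^k$, so the choice of probability space is immaterial. We assume no independence between classes or over time.

We usually omit the superscript $k$, and we write $N^*=\sup_{0\le t\le 1}\|N(t)\|$. Since $N^*\le\sqrt k(\beta^*+e_k)$, we have $E[N^*]=O(\sqrt k)$.

## 4. Asymptotic optimality of the policy

### 4.1. Policy description

The $T^2$ policy of [9, §4.1] selects customers by coin tosses that are independent of each other and of the arrivals. A selected customer is accepted if and only if the remaining capacity suffices.

(i) **Thinning.** At first, class $j$ customers are selected with probability $p_j=X_j/\lambda_j$. Let $z_j(t)$ be the number this rule would select in $[0,t]$, and let $\Upsilon(t)=z(t)-ktX$.

(ii) **Trigger and thresholds.** Let $\Gamma(t)=\alpha\sum_{j\in\mathcal J_\lambda}|\Upsilon_j(t)|$. The trigger time $\tau$ is the first time at which one of the following inequalities fails:

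$$\Gamma(t)+|\Upsilon_j(t)|<k(1-t)X_j\qquad(j\notin\mathcal J_0), \tag{3}$$

$$\Gamma(t)+|\Upsilon_j(t)|<k(1-t)(\lambda_j-X_j)\qquad(j\notin\mathcal J_\lambda). \tag{4}$$

All of them hold at $t=0$ and fail at $t=1$. By right continuity, $0<\tau\le1$ and one of them fails at $\tau$ itself.

(iii) **Reoptimization.** Let $w$ be the vector of customers accepted in $[0,\tau]$, and put

$$u=k(1-\tau),\qquad b=kC-Aw.$$

Let $Y$ be any optimal solution of the LP defining $V(b,u\lambda)$, chosen measurably from the history. In $(\tau,1]$, fresh coins select class $j$ customers with probability $q_j=Y_j/(u\lambda_j)$, where $q_j=0$ if $u=0$.

Let $n$ be the vector of customers selected in $(\tau,1]$, and let $R=R^k$ be the total revenue.

It remains to specify $\alpha$. With $I$ the $J\times J$ identity matrix, define

$$\alpha_0=\max\Big\{|(M^{-1})_{ij}| \;:\; M\text{ a nonsingular square submatrix of }B\Big\},\qquad B=\begin{pmatrix}A\\ I\end{pmatrix}. \tag{5}$$

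This is the constant defined after display (54) in [9]. The matrix used there differs from $B$ only by zero rows, repeated rows, and signs. We take any fixed $\alpha\ge\alpha_0$.

### 4.2. Asymptotic properties of the $T^2$ policy

#### 4.2.1. Acceptance under capacity limits

We first bound the revenue lost when requests exceed capacity.

**Lemma 4.1.** *Let $c\in\mathbb R^L_+$ and $d\in\mathbb R^J_+$. Each of the following is at least $r\cdot d-K(1+\|(Ad-c)^+\|)$:*

(a) *the value $V(c,d)$;*

(b) *for integer $d$, the revenue from presenting $d_j$ customers of each class $j$, in any order, and accepting each one who fits into what remains of $c$.*

**Proof.** In (a), let $v$ maximize $\sum_j v_j$ subject to $Av\le c$ and $0\le v\le d$. In (b), let $v$ count the accepted customers. In both cases, if $v_j<d_j$, then some resource $l$ has $a_{lj}>0$ and $(Av)_l>c_l-a_{lj}$. For that resource,

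$$a_{lj}(d_j-v_j)\le(Ad-Av)_l\le(Ad-c)_l+a_{lj}.$$

Multiply by $r_j/a_{lj}$ and sum over these $j$. $\square$

#### 4.2.2. The local linear program

For $\eta\in\mathbb R^J$, define

$$P(\eta)=\big\{g\in\mathbb R^J \;\big|\; (Ag)_l\le0\ \ (l\in\mathcal L),\quad g_j\le\eta_j\ \ (j\in\mathcal J_\lambda),\quad g_j\ge0\ \ (j\in\mathcal J_0)\big\}.$$

We use one textbook fact [10, Chapter 8]. If a nonempty polyhedron has no recession direction that increases a linear objective, then the maximum is attained on a minimal face. That face is the solution set of some of the constraints taken as equations.

**Lemma 4.2.** *On every sample path and for every $\eta$, there is $g\in P(\eta)$ with*

$$\max_j|g_j|\le\alpha_0\sum_{j\in\mathcal J_\lambda}|\eta_j|\qquad\text{and}\qquad \bar R\le r\cdot(kX+g)+K\|N(1)-\eta\|. \tag{6}$$

**Proof.** If $\bar x$ is hindsight optimal, then $\bar x-kX\in P(N(1))$. Lower each coordinate $j\in\mathcal J_\lambda$ of this vector by $|N_j(1)-\eta_j|$. Since $A\ge0$, the result lies in $P(\eta)$. Hence $P(\eta)$ is nonempty, and any maximizer of $r\cdot g$ over $P(\eta)$ satisfies the second inequality.

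The recession cone of $P(\eta)$ is $P(0)$. If $h\in P(0)$, then $X+\delta h$ is feasible for the fluid LP for small $\delta>0$, so $r\cdot h\le0$. The maximum is therefore attained on a minimal face.

Describe this face by linearly independent equations, each of the form $(Ag)_l=0$, $g_j=0$, or $g_j=\eta_j$ with $j\in\mathcal J_\lambda$. Choose columns that give a nonsingular square matrix $M$, and set the other variables to zero. (If there are no equations, take $g=0$.) The remaining variables equal $M^{-1}$ times the right-hand side. Now $M$ is a submatrix of $B$, and the right-hand side has norm at most $\sum_{j\in\mathcal J_\lambda}|\eta_j|$. This gives the first inequality. $\square$

#### 4.2.3. Trigger and reoptimization

Let

$$\Delta=\|N(1)-N(\tau)\|+\|N(\tau)-N(\tau-)\|,$$

the forecast error after the trigger time plus the jump at that time.

**Lemma 4.3.** *Let $\alpha\ge\alpha_0$. There is $\epsilon>0$, independent of $k$, such that on every sample path*

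$$0\le\bar R-R\le K\big(1+\Delta+(N^*-\epsilon k)^++\|n-Y\|\big). \tag{7}$$

**Proof.** The accepted customers are feasible in hindsight, so $R\le\bar R$. For $t<\tau$, (3) gives $z(t)\le kX$, so everyone selected before $\tau$ is accepted. Hence

$$0\le w-z(\tau-)\le N(\tau)-N(\tau-). \tag{8}$$

Take $g$ from Lemma 4.2 with $\eta=N(\tau-)$. For $j\in\mathcal J_\lambda$ we have $p_j=1$, so $\eta_j=\Upsilon_j(\tau-)$. Therefore $\max_j|g_j|\le\Gamma(\tau-)$. Put

$$x=kX+g-z(\tau-)=uX+g-\Upsilon(\tau-).$$

By (6) and (8),

$$\bar R\le r\cdot w+r\cdot x+K\Delta. \tag{9}$$

We claim that $0\le x\le u\lambda$. Let $t\uparrow\tau$ in (3) and (4), and note that $|x_j-uX_j|\le\Gamma(\tau-)+|\Upsilon_j(\tau-)|$.

- If $j\notin\mathcal J_0$, then $x_j\ge0$ by (3). If $j\in\mathcal J_0$, then $x_j=g_j\ge0$.
- If $j\notin\mathcal J_\lambda$, then $x_j\le u\lambda_j$ by (4). If $j\in\mathcal J_\lambda$, then $x_j=u\lambda_j+g_j-\eta_j\le u\lambda_j$.

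Next we compare $x$ with the remaining capacity:

$$Ax-b=\big[Ag-k(C-AX)\big]+A\big(w-z(\tau-)\big).$$

For $l\in\mathcal L$, row $l$ of the bracket is nonpositive. For $l\notin\mathcal L$, we have $(C-AX)_l>0$ and $(Ag)_l\le KN^*$ by (6), so the row is at most $K(N^*-\epsilon k)^+$ for a suitable $\epsilon>0$. By (8), the last term has norm at most $K\Delta$. Lemma 4.1(a) now gives

$$r\cdot Y=V(b,u\lambda)\ge V(b,x)\ge r\cdot x-K\big(1+\Delta+(N^*-\epsilon k)^+\big). \tag{10}$$

Finally, $AY\le b$, so Lemma 4.1(b) with $(c,d)=(b,n)$ gives

$$R\ge r\cdot w+r\cdot Y-K(1+\|n-Y\|). \tag{11}$$

Combining (9)–(11) proves (7). $\square$

Let $R^k(\tau,1)=R^k-r\cdot w$ be the revenue earned after $\tau$, and let $\bar R^k(\tau,1)=V(b,\Lambda(1)-\Lambda(\tau))$ be its hindsight counterpart. We can now prove both conclusions of [9, Theorem 4.5].

**Theorem 4.1.** *Suppose that Assumption 3.1 holds. For every optimal fluid solution $X$ and every fixed $\alpha\ge\alpha_0$, the $T^2$ policy satisfies*

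$$\lim_{k\to\infty}\frac{E[\bar R^k-R^k]}{\sqrt k}=0\qquad\text{and}\qquad\lim_{k\to\infty}\frac{E[\bar R^k(\tau,1)-R^k(\tau,1)]}{\sqrt k}=0.$$

**Proof.** We first show that the trigger fires late. Given the arrivals, the process

$$\Upsilon_j(t)-p_jN_j(t)=z_j(t)-p_j\Lambda_j(t)$$

is a centered random walk with $\Lambda_j(1)$ steps, each of variance at most $1/4$. Doob's $L^2$ inequality yields

$$E\Big[\sup_t|\Upsilon_j(t)|\Big]\le E[N^*]+\sqrt{E[\Lambda_j(1)]}=O(\sqrt k).$$

Let $m$ be the smallest positive number among the $X_j$ and the $\lambda_j-X_j$. One of (3) and (4) fails at $\tau$, so $mu\le(\alpha+1)\|\Upsilon(\tau)\|$. Thus

$$E[u]=O(\sqrt k), \tag{12}$$

and in particular $\tau\to1$ in probability.

We now bound the three random terms in (7). By the definition of $e_k$,

$$\frac{\Delta}{\sqrt k}\le4e_k+\|\beta(1)-\beta(\tau)\|,\qquad \frac{(N^*-\epsilon k)^+}{\sqrt k}\le e_k+(\beta^*-\epsilon\sqrt k)^+.$$

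The last term in each bound tends to zero in probability and is at most $2\beta^*$. By (2) and dominated convergence, $E[\Delta]$ and $E[(N^*-\epsilon k)^+]$ are $o(\sqrt k)$.

For the third term, condition on all arrivals and on the history up to $\tau$. Then $n_j$ is binomial, with success probability $q_j$ and with

$$D_j=u\lambda_j+N_j(1)-N_j(\tau)$$

trials. Its conditional mean $q_jD_j$ is within $\Delta$ of $Y_j$, and its conditional variance is at most $D_j\le u\lambda_j+\Delta$. Hence

$$E|n_j-Y_j|\le E[\Delta]+\sqrt{\lambda_jE[u]+E[\Delta]}=o(\sqrt k). \tag{13}$$

Taking expectations in (7) proves the first limit.

Adding $w$ to any allocation that is feasible after $\tau$ gives one that is feasible in hindsight. Therefore $0\le\bar R^k(\tau,1)-R^k(\tau,1)\le\bar R^k-R^k$, and the second limit follows. $\square$

## 5. The constant in the trigger function

In [9, §4.1], the constant $\alpha$ is computed as in (5), but from submatrices of $A$ alone, and is then raised to $1$ if it is smaller. Call this value $\alpha_A$. The proof of [9, Theorem 4.2] asserts that $\alpha_A=\alpha_0$.

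This is correct when $A$ is totally unimodular, as in the numerical study of [9], because both constants then equal $1$. In general, the inverse of a submatrix of $B$ also contains entries of $M^{-1}a$, where $M$ is a submatrix of $A$ and $a$ is part of another column of $A$. The next example shows that the difference matters.

Take one resource and two classes with independent Poisson arrivals, and let

$$A=(8,\ 1),\qquad C=9,\qquad \lambda=(1,2),\qquad r=(16,1).$$

Such arrivals satisfy the assumptions of [9]. The unique fluid solution is $X=(1,1)$. Here $\alpha_A=1$, whereas $\alpha_0=8$, because

$$\begin{pmatrix}8&1\\1&0\end{pmatrix}^{-1}=\begin{pmatrix}0&1\\1&-8\end{pmatrix}.$$

**Proposition 5.1.** *In this instance, the $T^2$ policy with $\alpha=\alpha_A=1$ satisfies*

$$\liminf_{k\to\infty}\frac{E[\bar R^k-R^k]}{\sqrt k}>0.$$

**Proof.** The processes $\Upsilon_1$ and $\Upsilon_2$ are independent centered Poisson processes of rate $k$. Let

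$$W^k=\Big\{\sup_t|\Upsilon_1(t)|<2\sqrt k,\quad \sup_t|\Upsilon_2(t)|<2\sqrt k,\quad \Upsilon_1(1)>\sqrt k\Big\}.$$

By Donsker's theorem, $\liminf_k P(W^k)>0$. Take $k\ge256$, put $t_k=1-4/\sqrt k$, and work on $W^k$.

For $t\le t_k$, the left sides of (3) and (4) are below $4\sqrt k$, and the right sides equal $k(1-t)\ge4\sqrt k$. So $\tau>t_k$, and the policy accepts at least $z_2(t_k)>k-6\sqrt k$ customers of class 2. Every allocation $x$ within capacity satisfies

$$r\cdot x=2(8x_1+x_2)-x_2\le18k-x_2.$$

Hence $R\le17k+6\sqrt k$.

Now consider $\bar x=(k+\Upsilon_1(1),\ k-8\Upsilon_1(1))$. It uses exactly $9k$ units of capacity. Also $\bar x_1=\Lambda_1(1)$ and $0\le\bar x_2\le z_2(t_k)\le\Lambda_2(1)$. So $\bar x$ is feasible in hindsight, and

$$\bar R\ge17k+8\Upsilon_1(1)>17k+8\sqrt k.$$

Thus $\bar R-R\ge2\sqrt k$ on $W^k$, while $\bar R-R\ge0$ everywhere. $\square$
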